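# Characterizing monotone reserve price experiments under quality effects and budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When interference is monotone, all cluster-based randomized designs err in the same direction, so two clusterings can be ranked by their expected estimates. Pouget-Abadie, Parkes, Mirrokni and Airoldi (2018) proved that reserve price experiments are monotone in VCG position auctions with a convex click-through curve, no quality effects and no budgets. We replace these three assumptions by one necessary and sufficient condition on the click-through rates. The same condition applies with budgets, under a truthful market-clearing extension of VCG. For unbudgeted bidders, we also bound how far monotonicity can fail, up to a constant factor. We then show that no truthful Pareto-optimal auction for budgeted bidders is always monotone, and that generalized second price auctions are guaranteed a monotone choice of equilibria exactly when there are at most two slots.

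## 1 Introduction

Online platforms rely on A/B tests to predict what would happen if a change were launched to everyone. The prediction is unbiased under the Stable Unit Treatment Value Assumption (SUTVA), which rules out interference between units. Advertising auctions violate this assumption. If one advertiser is given a higher reserve price and drops out, her competitors inherit her clicks, whichever bucket they are in.

Randomizing clusters of units can reduce the resulting bias (Ugander et al., 2013; Eckles et al., 2017). Much recent work chooses the clusters from a model of the interference graph (Brennan et al., 2022; Viviano et al., 2023). Pouget-Abadie et al. (2018) proposed instead to compare clusterings experimentally. Their method requires *monotonicity*: the bias must have the same sign under every clustering. Their main result (Theorem 2 there) establishes this for Vickrey-Clarke-Groves (VCG) position auctions in which all bidders share one convex click-through curve and have no budgets. They ask whether it extends to quality effects, to budgets, to other VCG auctions, and to generalized second price (GSP) auctions.

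Auction theory gives part of the answer. Without reserves, a bidder's departure never hurts the others in the VCG auction for the assignment problem (Shapley, 1962), or more generally when goods are substitutes (Ausubel and Milgrom, 2002). In matroid environments, discarding bids can only lower the remaining bidders' prices (Chawla et al., 2014, proof of Theorem B.2). A position auction with a common click-through curve is a mixture of multi-unit auctions, so the convexity assumption alone can be removed with these results, and we do not claim that step as new. They do not settle general quality effects, however. A bidder who must pay her own reserve earns a *difference* of two VCG payoffs, and this difference can fall when a rival leaves.

Our main contribution is an exact answer for position auctions. Let $d_{is}$ be the click-through rate that bidder $i$ loses by moving from slot $s$ to slot $s+1$. We prove that reserve price experiments are always monotone if and only if, at each relevant slot $s$, no bidder has a larger ratio $d_{is}/d_{i,s+1}$ than two other bidders. The result holds with arbitrary budgets, for an extension of VCG modelled on the uniform price auction of Dobzinski and Paes Leme (2014). It rests on a characterization that covers all downward-closed polyhedral environments. We also give a bias bound for rates that violate the condition, an impossibility result for Pareto-optimal auctions, and a dichotomy for GSP.

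For two slots, our condition on the rates appears in Cavallo and Wilkens (2014), as the boundary for a different question: whether GSP can reproduce the VCG outcome. The three-bidder configuration in our necessity proof is of the same kind as theirs. To our knowledge, the condition for more slots and its connection to interference are new. Our sufficiency proof uses the lattice method of Topkis (1978).

Section 2 recalls the framework. Section 3 treats general VCG auctions, position auctions, other rules for budgets, and GSP, in that order. Section 4 lists what remains open. The propositions are proved in Appendix A.

## 2 Theory

This section fixes the estimand and the designs, and gives one criterion for proving monotonicity and one for refuting it.

### 2.1 Cluster-based randomized designs

There are $N$ units, and $Y_i(\mathbf Z)$ is the outcome of unit $i$ under the assignment $\mathbf Z\in\{0,1\}^N$. The estimand is the total treatment effect
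$$\tau=\frac1N\sum_i\big(Y_i(\vec 1)-Y_i(\vec 0)\big).$$
A design $\mathcal C$ partitions the units into $M\ge2$ clusters and treats $M_T$ of them, chosen uniformly at random, where $0<M_T<M$. The Horvitz-Thompson estimator is
$$\hat\tau=\frac MN\sum_i\Big(\frac{Z_i}{M_T}-\frac{1-Z_i}{M-M_T}\Big)Y_i(\mathbf Z).$$
Each unit is treated with probability $M_T/M$. Hence $\Delta(\mathcal C)=\tau-\mathbb E_{\mathbf Z\sim\mathcal C}[\hat\tau]$ satisfies
$$\Delta(\mathcal C)=\frac1N\sum_i\Big(Y_i(\vec1)-\mathbb E[Y_i\mid Z_i=1]+\mathbb E[Y_i\mid Z_i=0]-Y_i(\vec 0)\Big).\tag{1}$$

### 2.2 Proving and refuting monotonicity

**Definition 1.** An experiment is *monotone* if $\Delta(\mathcal C)\ge0$ for all designs, or $\Delta(\mathcal C)\le0$ for all designs. It is *strongly self-exciting* if $Y_i(\mathbf Z)\le Y_i(\mathbf Z')$ whenever $\mathbf Z\le\mathbf Z'$ and $Z_i=Z_i'$.

Strong self-excitation is the pointwise form of the self-excitation property of Pouget-Abadie et al. (2018). It makes every summand of (1) nonnegative, so it implies monotonicity. To refute monotonicity, we use a special case of their bias formula for linear interference.

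**Proposition 1.** *Suppose that, for some unit $j$, we have $Y_l(\mathbf Z)=Y_l(\vec0)+\gamma_lZ_j$ for all $l$. Let $\mathcal C(j)$ be the cluster of $j$. Then*
$$\Delta(\mathcal C)=\frac{M}{N(M-1)}\sum_{l\notin\mathcal C(j)}\gamma_l .$$
*In particular, if $\gamma_i<0<\gamma_k$ for some $i,k\ne j$, the experiment is not monotone.*

Such a failure persists for balanced clusterings of large populations. Take $M$ disjoint copies of the experiment, one per cluster, and move each copy of $i$ to the next cluster, cyclically. This gives $\Delta=\gamma_iM/(N(M-1))$. Moving the copies of $k$ instead gives the opposite sign.

## 3 Application to reserve price experiments

The units are now bidders. Bidder $i$ has a value $v_i>0$ per click and a budget $B_i\in(0,\infty]$, which the platform knows. She faces a reserve price per click of $r_i\ge0$ in control and $r_i'\ge r_i$ in treatment. Her outcome $Y_i$ is her utility. An *experiment* is a choice of values, budgets and reserves. It is *unbudgeted* if every $B_i=\infty$.

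### 3.1 VCG auctions with reserves and budgets

Let $P\subset\mathbb R_+^N$ be the set of vectors of expected clicks that the platform can deliver, allowing lotteries. We assume that $P$ is a polytope and is downward closed: if $x\in P$ and $0\le y\le x$, then $y\in P$. For $p\in\mathbb R^N_+$, write
$$h(p)=\max_{x\in P}\,p\cdot x .$$

Given bids $b$ and reserves $r$, let $K_i$ be the number of clicks that bidder $i$ can afford at her reserve. That is, $K_i=B_i/r_i$ if $b_i\ge r_i$, with $B_i/0=\infty$. If $b_i<r_i$, her bid is discarded and $K_i=0$. The auction chooses the allocation $x(b)$ that solves
$$\max_{x\in P,\ x\le K}F(x),\qquad F(x)=\sum_iU_i(x_i),\qquad U_i(y)=\int_0^y\min\{b_i,B_i/z\}\,dz.\tag{2}$$
The function $F$ is concave and continuously differentiable. Ties are broken by taking the unique maximizer of least Euclidean norm. Following Myerson (1981), bidder $i$ pays
$$\pi_i=b_ix_i(b)-\int_0^{b_i}x_i(u,b_{-i})\,du.$$

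For one divisible item and no reserves, this is the uniform price auction of Dobzinski and Paes Leme (2014). Its guarantees carry over.

**Proposition 2.** *The auction is truthful and individually rational, and $r_ix_i\le\pi_i\le B_i$. With zero reserves, it attains at least half of the optimal liquid welfare $\max_{y\in P}\sum_i\min\{v_iy_i,B_i\}$.*

We therefore assume truthful bidding, so that
$$Y_i=\int_0^{v_i}x_i(u,v_{-i})\,du.\tag{3}$$

Without budgets, the auction is VCG with personalized reserves: it discards the bids below their reserves and maximizes welfare among the rest. Put $w_l=v_l\mathbf 1[v_l\ge r_l]$. For $u\ge r_i$, the allocation $x_i(u,v_{-i})$ is a subgradient of $u\mapsto h(u,w_{-i})$. Hence a bidder with $v_i\ge r_i$ obtains
$$Y_i=h(v_i,w_{-i})-h(r_i,w_{-i}).\tag{4}$$
For a common click-through curve $pos$, the bidder $i$ in slot $s$ pays $\sum_{t\ge s}(pos_t-pos_{t+1})\max\{r_i,b_{(t+1)}\}$, where $b_{(t)}$ is the $t$-th highest admitted bid. With one slot, this is the second price rule of Pouget-Abadie et al. (2018).

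*Remark.* The multi-slot payment formula displayed by those authors uses reserves only to discard bids. An admitted bidder then earns (4) with her own $r_i$ replaced by $0$, so our positive results for unbudgeted VCG cover that variant too. Indeed, by Shapley (1962), it is self-exciting in every position auction. It is not truthful, since a bidder just below her reserve may gain by overbidding. Our negative results for VCG concern the truthful rule.

Monotonicity is governed by the following inequality, in which $i\ne j$, $\alpha,\beta>0$, and $e_i$ is a unit vector:
$$h(p+\alpha e_i+\beta e_j)-h(p+\beta e_j)\le h(p+\alpha e_i)-h(p).\tag{5}$$
It holds for all $p\ge0$ and all $i,j,\alpha,\beta$ if and only if $h$ is *submodular* (Topkis, 1978). This means that $h(p\vee q)+h(p\wedge q)\le h(p)+h(q)$ for all $p,q\ge 0$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The geometry of such polytopes is studied by Fujishige et al. (2004).

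**Theorem 1.** *Fix a downward-closed polytope $P$.*

*(a) The following are equivalent: $h$ is submodular; every experiment is strongly self-exciting; every experiment is monotone.*

*(b) The following are equivalent: (5) holds whenever $p_j=0$; every unbudgeted experiment is strongly self-exciting; every unbudgeted experiment is monotone.*

The two parts differ because a reserve can affect the rivals of an unbudgeted bidder only by removing her. It can reduce the demand of a budgeted bidder by any amount.

*Proof.* Strong self-excitation implies monotonicity. In each part, it remains to show that the condition on $h$ is sufficient for the former and necessary for the latter.

*Sufficiency in (b).* Treating a bidder $j\ne i$ either leaves $w$ unchanged or replaces $w_j$ by $0$. By (5) with $p_j=0$, this does not decrease (4).

*Sufficiency in (a).* Fix the bids and two reserve vectors $r\le\tilde r$ with $r_i=\tilde r_i$. By (3), it suffices to show that the corresponding allocations satisfy $x_i\le\tilde x_i$.

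Replace $F$ by $F-\varepsilon\|x\|^2$. As $\varepsilon\to0$, the new maximizer converges to the least-norm maximizer of $F$, because its norm is no larger and each of its limit points maximizes $F$. So it suffices to prove the inequality for each $\varepsilon>0$.

For real $q$, let $D_l(q)$ be the unique maximizer of $U_l(y)-\varepsilon y^2-qy$ over $0\le y\le K_l$. Define $\tilde D_l$ likewise for $\tilde r$. These functions are nonincreasing. Moreover $\tilde D_l\le D_l$ for all $l$, because $\tilde K_l\le K_l$, and $\tilde D_i=D_i$.

The constraints in (2) are linear, so the Karush-Kuhn-Tucker conditions hold. They give a vector $p$ such that $x$ maximizes $p\cdot x$ over $P$ and $x_l=D_l(p_l)$ for all $l$. If $p_l<0$, then $x_l=0$ by downward closure. Replacing all negative entries of $p$ by $0$ therefore preserves both properties, and we may take $p\ge0$. Choose $\tilde p\ge0$ for $\tilde x$ in the same way. By submodularity,
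$$\begin{aligned}p\cdot x+\tilde p\cdot\tilde x&=h(p)+h(\tilde p)\ \ge\ (p\vee\tilde p)\cdot x+(p\wedge\tilde p)\cdot\tilde x\\&=p\cdot x+\tilde p\cdot\tilde x+\sum_{l:\ \tilde p_l>p_l}(\tilde p_l-p_l)(x_l-\tilde x_l).\end{aligned}$$
When $\tilde p_l>p_l$, we have $\tilde x_l=\tilde D_l(\tilde p_l)\le D_l(p_l)=x_l$. So every term of the last sum is nonnegative, and therefore zero. If $\tilde p_i>p_i$, this gives $\tilde x_i=x_i$. Otherwise $\tilde x_i=D_i(\tilde p_i)\ge D_i(p_i)=x_i$.

*Necessity.* Suppose that (5) fails, with $p_j=0$ in case (b). Let $P^-=P$ in case (a), and let $P^-=\{x\in P:x_j=0\}$ in case (b).

The failure is a strict inequality, so we may perturb $p$ and $\beta$, keeping $p_j=0$ in case (b). We can thus assume that $p_l>0$ for $l\ne j$, that $p$ takes distinct values on the vertices of $P^-$, and that $p+\beta e_j$ takes distinct values on the vertices of $P$. For all but finitely many $u\in[0,\alpha]$, the vector $p^-=p+ue_i$ then has a unique maximizer $x^-$ over $P^-$, and $p^+=p^-+\beta e_j$ has a unique maximizer $x^+$ over $P$. The two sides of (5) are $\int_0^\alpha x_i^+\,du$ and $\int_0^\alpha x_i^-\,du$. We can therefore fix such a $u$ with $x_i^+>x_i^-$.

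We have $x_j^+\ge x_j^-$. This is trivial in case (b). In case (a) it follows by adding $p^+\cdot(x^+-x^-)\ge0$ and $p^-\cdot(x^--x^+)\ge0$. Let $y$ be $x^+$ with its $j$-th coordinate lowered to $x_j^-$. Then $y\in P^-$ and $y\ne x^-$, so $p^-\cdot(x^--y)>0$. Hence $x_k^->x_k^+$ for some $k\notin\{i,j\}$.

Give each bidder $l\ne j$ the value $v_l=p_l^+=p_l^-$, no budget, and reserves $r_l=r_l'=v_l-\varepsilon$. Set $r_j=0$. We choose the remaining parameters of $j$ so that the unique solution of (2) is $x^+$ when $Z_j=0$ and $x^-$ when $Z_j=1$.

- If $x_j^-=0$, as always in case (b), take $v_j=p_j^+$, $B_j=\infty$ and $r_j'>v_j$. The claim is then immediate.
- If $x_j^->0$, take $B_j=p_j^+x_j^+$ and $v_j=r_j'=B_j/x_j^-\ge p_j^+$. In control, the gradient of $F$ at $x^+$ is $p^+$. So $F(z)-F(x^+)\le p^+\cdot(z-x^+)<0$ for every other feasible $z$. In treatment, $K_j=x_j^-$, and $U_j$ has slope $v_j\ge p_j^-$ on $[0,K_j]$. So $F(z)-F(x^-)\le p^-\cdot(z-x^-)<0$ for every other feasible $z$.

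Since these solutions are unique, the allocation is continuous in the bid of each $l\ne j$ at $v_l$. By (3), treating $j$ changes $Y_l$ by $\gamma_l=\varepsilon(x_l^--x_l^+)+o(\varepsilon)$. For small $\varepsilon$ we obtain $\gamma_i<0<\gamma_k$, and Proposition 1 applies. ∎

This counterexample and the one in Theorem 2 change only the reserve of $j$. If one requires $r_l'>r_l$ for all $l$, the other reserves can be raised by an amount small enough to preserve both signs of $\Delta$.

Part (a) covers every polymatroid, since $h(p)=\int_0^\infty f(\{l:p_l>t\})\,dt$ for its submodular rank function $f$. It also covers budgets shared across keyphrases, provided each bidder has one value and one reserve. The function $h$ of the whole market is the sum of those of the keyphrases, so it is submodular if each of them is.

### 3.2 Positional ad auctions with quality effects

There are $m$ slots, and bidder $i$ has click-through rate $c_{is}$ in slot $s$. We assume only that
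$$c_{i1}>c_{i2}>\dots>c_{im}>0,$$
and we put $c_{is}=0$ for $s>m$. The polytope $P$ is the downward closure of the convex hull of the vectors $(c_{i\sigma(i)})_i$, where $\sigma$ ranges over the rankings of the $N$ bidders. Define
$$d_{is}=c_{is}-c_{i,s+1},\qquad \lambda_{is}=\frac{d_{is}}{d_{i,s+1}}\quad(s<m).$$

A curve is convex when all of its ratios $\lambda_{is}$ are at least $1$. Convexity does not guarantee monotonicity. Give bidders $i$ and $j$ the rates $(0.4,0.2)$ and bidder $k$ the rates $(0.4,0.1)$. Let $v_i=12$, $v_j=v_k=10$, $r_i=11$ and $r_j=r_k=0$. With $j$ present, $i$ and $j$ win the two slots in that order. If a higher reserve removes $j$, then $k$ takes the first slot and $i$ is pushed down. The utility of $k$ rises from $0$ to $1.6$, while that of $i$ falls from $0.4$ to $0.2$.

Our main theorem shows that this pattern is the only obstruction.

**Theorem 2.** *For a position auction with $N\ge3$ bidders, the following are equivalent.*

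1. *For each $s\le\min\{m-1,N-2\}$, at most one bidder $i$ has $\lambda_{is}<\max_k\lambda_{ks}$.*
2. *Every experiment, with arbitrary values, reserves and budgets, is strongly self-exciting.*
3. *Every unbudgeted experiment is monotone.*

Condition 1 holds for all separable rates $c_{is}=q_i\,pos_s$, whatever the quality scores and the shape of the curve. The theorem of Pouget-Abadie et al. (2018) is the case of equal $q_i$, convex $pos$ and no budgets. Condition 1 also allows non-separable rates, with a different exceptional bidder at each slot.

The idea of the proof is that welfare decomposes into one multi-unit auction per slot. Under condition 1, the winners of these auctions are nested, so the auctions can be optimized separately.

*Proof.* Clearly 2 implies 3.

*1 implies 2.* Let $L=\min\{m,N-1\}$. For every ranking $\sigma$ and every $p\ge0$,
$$\sum_ip_ic_{i\sigma(i)}=\sum_ip_ic_{iN}+\sum_{s=1}^L\ \sum_{i:\,\sigma(i)\le s}p_id_{is}.$$
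Call $p_id_{is}$ the *score* of $i$ at level $s$, and let $h_s(p)$ be the sum of the $s$ largest scores at that level. Then
$$h(p)\le\sum_ip_ic_{iN}+\sum_{s=1}^Lh_s(p).\tag{6}$$

We claim that equality holds. By continuity, we may assume that the scores at each level are distinct. Let $T_s$ be the set of the $s$ bidders with the highest scores at level $s$. Fix $s<L$ and $i\in T_s$, and put $\Lambda=\max_k\lambda_{ks}$. If a bidder $k$ with $\lambda_{ks}=\Lambda$ outscores $i$ at level $s+1$, then
$$p_kd_{ks}=\Lambda p_kd_{k,s+1}>\Lambda p_id_{i,s+1}\ge p_id_{is},$$
so she also outscores $i$ at level $s$. There are at most $s-1$ such bidders. By condition 1, at most one further bidder can outscore $i$ at level $s+1$. Hence $i\in T_{s+1}$.

It follows that $T_1\subset\dots\subset T_L$. So one ranking puts $T_s$ in the first $s$ positions for every $s\le L$, and this ranking attains (6).

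Finally,
$$h_s(p)=\int_0^\infty\min\big\{s,\ |\{i:p_id_{is}>t\}|\big\}\,dt.$$
The sets in the integrand for $p\vee q$ and $p\wedge q$ are the union and intersection of those for $p$ and $q$. The set function $A\mapsto\min\{s,|A|\}$ is submodular. So each $h_s$ is submodular, and hence so is $h$. Theorem 1(a) now gives statement 2.

*3 implies 1.* Suppose that condition 1 fails at $s$. Put $\rho_l=1/(1+\lambda_{ls})$. There are three bidders $i,j,k$ with $\rho_k<\rho_i\le\rho_j<1$.

Give $s-1$ other bidders zero reserves and values so large that they always occupy the first $s-1$ slots in what follows. This is possible because their rates decrease strictly. Exclude the remaining $N-s-2$ bidders through their reserves. Then $i,j,k$ compete for positions $s$, $s+1$ and $s+2$.

Write $\omega_l=b_l(d_{ls}+d_{l,s+1})$. Up to a term that does not depend on their order, placing $l$ in position $s$ and $l'$ in position $s+1$ yields welfare $\omega_l+\rho_{l'}\omega_{l'}$. Consider bids with $\omega_j=\omega_k=1$ and $\omega_i=1+\eta$, where
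$$0<\eta<\eta_0=\frac{\rho_i-\rho_k}{1-\rho_i}.$$

- With $j$ present, the pair $(i,j)$ yields $1+\eta+\rho_j$. The pair $(i,k)$ yields less. Any pair that does not start with $i$ yields at most $1+\rho_j(1+\eta)$, which is also less. The unique optimal order is $i,j,k$.
- With $j$ absent, $(k,i)$ yields $1+\rho_i(1+\eta)$ and $(i,k)$ yields $1+\eta+\rho_k$. Since $\eta<\eta_0$, the unique optimal order is $k,i$.

Let $v_j$ and $v_k$ be the bids above. Let $v_i$ be the bid with $\eta=\eta_0/2$, and let $r_i=r_i'$ be the bid with $\eta=0$. Take $r_j=0$ and $r_j'>v_j$. Take $r_k=r_k'=v_k-\varepsilon$, with $\varepsilon$ so small that both optimal orders persist for all bids of $k$ in $[r_k,v_k]$. By (3),
$$\gamma_i=-(v_i-r_i)\,d_{is}<0,\qquad\gamma_k=\varepsilon\,(d_{ks}+d_{k,s+1})>0.$$
By Proposition 1, this experiment is not monotone. ∎

Estimated click-through rates will rarely satisfy condition 1 exactly. The guarantee nevertheless degrades gradually with the distance from separability. Let
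$$\kappa=\max_{i,k}\ \max_{s,t\le m}\ \frac{d_{is}\,d_{kt}}{d_{it}\,d_{ks}}\ \ge1,$$
so that $\kappa=1$ exactly for separable rates.

**Proposition 3.** *Consider an unbudgeted experiment on any position auction as above. Let $W=\sum_iv_ix_i$ be the total value of the allocation under $\mathbf Z=\vec0$. For every design,*
$$\mathbb E_{\mathbf Z\sim\mathcal C}[\hat\tau]\le\tau+\Big(1+\frac M{M_T}\Big)\Big(1-\frac1\kappa\Big)\frac WN .$$
*Conversely, for every $\kappa>1$ there are an experiment and a design with $M_T=M/2$ such that $\mathbb E[\hat\tau]\ge\tau+\frac18(1-\frac1\kappa)\frac WN$.*

The correction term depends only on the design, the click-through rates and the market before the experiment.

### 3.3 Other rules for budgeted bidders

With budgets, the choice of auction matters. One common alternative is to run second price auctions and *pace* the bids (Conitzer et al., 2022). Each bidder scales her values by a factor of at most $1$, ties may be split, budgets are respected, and the factor is $1$ unless her budget is exhausted.

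Pacing need not be monotone. Let $k$ value each of two items at $10$ and have a budget of $1$. Two unbudgeted bidders compete with her: $j$ values only the first item, at $2$, and $i$ values only the second, at $20$. All reserves are zero in control. Bidder $k$ overspends if she bids above $2$ and spends nothing if she bids below $2$. So she bids $2$ and buys half of the first item, giving $(Y_i,Y_k)=(18,4)$. If a reserve removes $j$, then $k$ spends nothing and bids $10$, giving $(Y_i,Y_k)=(10,10)$. Proposition 1 applies.

Another alternative is to require Pareto optimality, as the clinching auction does (Dobzinski et al., 2012). An outcome is *Pareto optimal* if no other allocation, with payments at most the budgets, makes all participating bidders and the seller weakly better off and one of them strictly so. This requirement rules out monotonicity even for one slot.

**Theorem 3.** *Consider any auction for one divisible slot that, when the participating bidders have zero reserves, is truthful, individually rational and Pareto optimal, with payments in $[0,B_i]$. Let*
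$$(v_i,B_i)=(30,1),\qquad(v_j,B_j)=(20,\infty),\qquad(v_k,B_k)=(40,10).$$
*Let all reserves be zero, except that $j$ is excluded by her reserve when treated. This experiment is not monotone.*

Intuitively, $j$ drains the budget of $k$, and this is what allows $i$ to win anything.

*Proof.* Normalize the slot to one click. We use three facts about positive bids.

- (F1) The whole slot is sold, since any remainder could be given away.
- (F2) If a bidder receives a positive share, then every higher bidder exhausts her budget. Otherwise the two could trade.
- (F3) A bidder's share is nondecreasing in her bid, and she pays $bx(b)-\int_0^bx(u)\,du$ (Myerson, 1981). In particular, if she receives nothing at bids below $a>0$, she pays at least $a$ per click, so her share never exceeds her budget divided by $a$.

Suppose first that $j$ is absent, and let $(s,t)$ be the bids of $(i,k)$. If $0<s<\min\{t,10\}$, choose $t'$ strictly between $s$ and $\min\{t,10\}$. At $(s,t')$, bidder $k$ pays at most $t'<10$, so she receives everything by (F1) and (F2). By (F3), she also receives everything at $(s,t)$.

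Applying (F3) to $i$ now gives $x_i(s,t)\le1/\min\{t,10\}$ for all $s,t>0$. The payment of $k$ at $(s,40)$ is therefore at most
$$\int_0^{40}\big(1-x_k(s,t)\big)\,dt=\int_0^{40}x_i(s,t)\,dt\le1+\ln10+3<7 .$$
She does not exhaust her budget, so $x_i(s,40)=0$ for all $0<s<40$ by (F2). Hence $Y_i=0$ and $Y_k>33$.

Suppose next that $j$ is present. Her budget is never exhausted, so $k$ receives nothing at bids below $20$. By (F3), $x_k\le1/2$ whatever $i$ bids, and so $Y_k\le20$. Let $i$ bid $s\in(20,30]$. If $x_j=0$, then $x_i\ge1/2$ by (F1). If $x_j>0$, then $i$ pays $1$ by (F2), so $x_i\ge1/30$ by individual rationality. Integrating over $s$ gives $Y_i\ge1/3$.

Thus $\gamma_i<0<\gamma_k$, and Proposition 1 applies. ∎

### 3.4 Generalized second price auctions

We now take common rates $\theta_1>\dots>\theta_m>0$ and no budgets. Each bidder either abstains or bids in $[r_i,v_i]$; as is standard, overbidding is excluded. Bidders are ranked by bid, with ties broken in a fixed order. Each winner pays per click the larger of her own reserve and the next bid, which is $0$ if there is none. Even-Dar et al. (2008) study equilibria of GSP with such bidder-specific reserves.

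A *market* consists of one such auction per keyphrase. Values and reserves may depend on the keyphrase, and utilities add. We assume that, within each auction, values are distinct from one another and from the reserves. GSP is not truthful, so the potential outcomes depend on a *selection* of a pure Nash equilibrium for each assignment.

**Theorem 4.** *If $m\le2$, every market has a selection that is strongly self-exciting. If $m\ge3$, then for every curve $\theta$ there is a market with four bidders and two keyphrases in which pure equilibria always exist but no selection is monotone.*

In GSP, a higher reserve can force a bidder who was shading her bid to bid more. With three slots, this can displace a rival in every equilibrium.

*Proof.* For $m\le2$ it suffices to treat one auction. For $m=1$, select truthful bidding and apply Theorem 1.

Let $m=2$. Call a bidder *eligible* if her value exceeds her reserve. Let $w_1^l\ge w_2^l$ be the two highest values among the eligible rivals of $l$, padded with zeros. We construct an equilibrium in which
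$$Y_l=\max\Big\{0,\ \theta_1\big(v_l-\max\{r_l,w_1^l\}\big),\ \theta_2\big(v_l-\max\{r_l,w_2^l\}\big)\Big\}\quad\text{for all }l.\tag{7}$$
This suffices, because raising the rivals' reserves can only lower $w_1^l$ and $w_2^l$.

If at most one bidder is eligible, truthful bidding gives (7). Otherwise number the eligible bidders by decreasing value, with $v_3=0$ if there are only two. For $l\in\{1,2\}$, put
$$f_l=\max\{r_l,v_3\},\qquad g_l=v_l-\frac{\theta_2}{\theta_1}(v_l-f_l)\in(f_l,v_l).$$
Bidder $l$ is indifferent between slot 1 at price $g_l$ and slot 2 at price $f_l$. Write $\{1,2\}=\{a,b\}$ with $g_a\ge g_b$. Let $b$ bid $\min\{g_a,v_b\}$, and let all other eligible bidders bid their values.

The bid of $b$ exceeds $f_b$ and is below $v_a$, so $a$ is first and $b$ is second. Bidder $a$ pays $\min\{g_a,\max\{r_a,v_b\}\}\le g_a$, so she does not gain by taking slot 2 at price $f_a$. Bidder $b$ pays $f_b$, and slot 1 would cost her at least $v_a>g_b$. Both have positive utility, and no other bidder can win a slot without overbidding. So this is an equilibrium. The payment of $a$ gives (7) for $a$, the inequality $v_a>g_b$ gives it for $b$, and both sides of (7) vanish for everyone else.

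Now let $m\ge3$. Choose $V$ with $\theta_3V>5\theta_1$, and let $0<\varepsilon<1$. Consider the following market.

| Keyphrase | Bidder | Value | Control reserve | Treatment reserve |
|---|---|---|---|---|
| 1 | $j$ | $V$ | $0$ | $V-1$ |
| 1 | $k$ | $V-2$ | $V-3$ | $V-3$ |
| 1 | $i$ | $V-4$ | $V-4-\varepsilon$ | $V-4-\varepsilon$ |
| 2 | $j$ | $4$ | $3$ | $5$ |
| 2 | $l$ | $2$ | $1$ | $1$ |

Every eligible bidder can secure positive utility by bidding her reserve, so none abstains in equilibrium.

On keyphrase 1, $k$ always outbids $i$. In control, $j$ earns $\theta_3V$ in the third slot and at most $5\theta_1$ in a higher one, so the order in every equilibrium is $k,i,j$. When $j$ is treated, the order is forced to be $j,k,i$. On keyphrase 2, $l$ is second when $j$ is in control and first otherwise. In particular, it is always an equilibrium for the eligible bidders to bid their reserves.

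In every equilibrium, $j$, $k$ and $l$ pay exactly their reserves. Their outcomes thus depend only on $Z_j$, with $\gamma_k=\theta_2-\theta_1<0$ and $\gamma_l=\theta_1-\theta_2>0$. Also $0\le Y_i\le\varepsilon\theta_1$, so $i$ contributes at most $2\varepsilon\theta_1/N$ to (1) in absolute value. For small $\varepsilon$, Proposition 1 shows that $\Delta$ takes both signs under every selection. ∎

## 4 Discussion

We have determined which VCG auctions, among those with one value per bidder and a downward-closed polytope of allocations, make every reserve price experiment monotone. For position auctions, the answer depends on how the bidders' click-through curves compare with one another, and budgets do not change it when they are enforced through (2). Pacing, Pareto-optimal auctions, and GSP with three or more slots can each fail to be monotone.

Our negative results are worst-case statements, and a particular market may still be monotone. Our treatment of budgets assumes that they are known, that they constrain expected spend, and that a bidder has one value and one reserve across the auctions sharing her budget. Is there a similar characterization when reserves differ across those auctions? Can condition 1 of Theorem 2 be extended to rates with ties, where we have only the abstract criterion of Theorem 1? Finally, the experiment-of-experiments design of Pouget-Abadie et al. (2018) also needs their transitivity property, which we have not addressed.

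## A Proofs

### A.1 Proof of Proposition 1

If $l\in\mathcal C(j)$, then $Z_l=Z_j$, and the $l$-th summand of (1) vanishes. Otherwise
$$\Pr[Z_j=1\mid Z_l=1]=\frac{M_T-1}{M-1},\qquad \Pr[Z_j=1\mid Z_l=0]=\frac{M_T}{M-1},$$
so the summand equals $\gamma_lM/(M-1)$. The two-cluster design that separates a unit $l\ne j$ from all the others therefore has $\Delta=2\gamma_l/N$. Taking $l=i$ and $l=k$ gives both signs. ∎

### A.2 Proof of Proposition 2

*Truthfulness.* By Myerson (1981), our payment rule is truthful and individually rational if $x_i$ is nondecreasing in $b_i$. Below $r_i$, the allocation is zero. Take two bids $r_i\le b_i<b_i'$, with objectives $F,F'$ and allocations $x,x'$. The feasible sets coincide, and $F'-F$ is a nondecreasing function of the $i$-th coordinate. If $x_i'<x_i$, then
$$0\ge F'(x)-F'(x')\ge F(x)-F(x')\ge0.$$
Both points would then maximize both objectives, and the least-norm rule would give $x=x'$, a contradiction.

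*Payments.* Assume $b_i\ge r_i$, since otherwise $x_i=\pi_i=0$. The integral in the payment is at most $(b_i-r_i)x_i$, so $\pi_i\ge r_ix_i$. If $b_ix_i\le B_i$, then $\pi_i\le B_i$.

Otherwise let $u_0=B_i/x_i<b_i$. The constraint $x_i\le K_i$ gives $u_0\ge r_i$. For a bid $u\in(u_0,b_i]$, the feasible set and the gradient of $F$ at $x$ are unchanged, so $x$ is still a maximizer. Moreover $U_i$ is strictly concave near $x_i$, so all maximizers share this coordinate. Hence $\pi_i\le b_ix_i-(b_i-u_0)x_i=B_i$.

*Liquid welfare.* With zero reserves, the gradient of $F$ at $x$ is $p_i=\min\{v_i,B_i/x_i\}$, and $p\cdot y\le p\cdot x$ for all $y\in P$. The liquid welfare of $x$ is $p\cdot x$. For each $i$, either $p_i=v_i$ or $p_ix_i=B_i$. Therefore
$$\sum_i\min\{v_iy_i,B_i\}\le p\cdot y+p\cdot x\le2\,p\cdot x.\qquad∎$$

### A.3 Proof of Proposition 3

The case $\kappa=1$ follows from the sufficiency proof of Theorem 2, which is valid for every $N$. Assume $\kappa>1$. Fix $\mathbf Z\le\mathbf Z'$ with $Z_i=Z_i'$. Let $\xi(u)$ and $\xi'(u)$ be the clicks of bidder $i$ under these assignments when she bids $u>0$ and her own reserve is waived. Extend both functions by zero to $u\le0$.

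We claim that $\xi'(u')\ge\xi(u)$ whenever $u'>\kappa u$. If not, then $u>0$, and there are two optimal rankings of the admitted bidders: one puts $i$ in position $s\le m$ under $(\mathbf Z,u)$, and the other puts her in a position $s'>s$ under $(\mathbf Z',u')$. The first $s$ bidders of the second ranking are also admitted under $\mathbf Z$. So one of them, $k$, is below $i$ in the first ranking. Let her positions in the two rankings be $a>s$ and $a'\le s$. Swapping $i$ and $k$ improves neither ranking, so
$$u\ge v_k\,\frac{c_{ks}-c_{ka}}{c_{is}-c_{ia}},\qquad u'\le v_k\,\frac{c_{ka'}-c_{ks'}}{c_{ia'}-c_{is'}}.$$
Each fraction is a weighted average of the ratios $d_{kt}/d_{it}$ with $t\le m$. The two therefore differ by a factor of at most $\kappa$. This gives $u'\le\kappa u$, a contradiction.

Put $\delta=(1-1/\kappa)v_i$. For $u<v_i$ we have $u>\kappa(u-\delta)$, so $\xi'(u)\ge\xi(u-\delta)$. If the reserve $r$ that $i$ faces is at most $v_i$, then
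$$Y_i(\mathbf Z)-Y_i(\mathbf Z')\le\int_r^{v_i}\big(\xi(u)-\xi(u-\delta)\big)\,du\le\int_{v_i-\delta}^{v_i}\xi(u)\,du\le\Big(1-\frac1\kappa\Big)v_i\,x_i(\mathbf Z).$$
If $r>v_i$, both outcomes are zero and the final bound still holds. Apply it in (1) to the pairs $(\vec0,\mathbf Z)$ when $Z_i=0$, and $(\mathbf Z,\vec1)$ when $Z_i=1$. This yields
$$-\Delta(\mathcal C)\le\frac{1-1/\kappa}{N}\Big(W+\sum_iv_i\,\mathbb E[x_i(\mathbf Z)\mid Z_i=1]\Big).$$
Each conditional expectation is at most $M/M_T$ times the unconditional one. Also $\sum_iv_ix_i(\mathbf Z)\le W$ for all $\mathbf Z$, since treatment only removes bidders. This proves the upper bound.

For the converse, use the counterexample of Theorem 2 with $N=3$ and $m=2$. Give $i$ and $j$ the rates $(1,\frac12)$, and give $k$ the rates $(1,\frac1{1+\kappa})$. These rates have parameter $\kappa$, and
$$\eta_0=\frac{\kappa-1}{\kappa+1}\ge\frac12\Big(1-\frac1\kappa\Big),\qquad\gamma_i=-\frac{\eta_0}4,\qquad W=\frac32+\frac{\eta_0}2\le2.$$
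The design that separates $i$ from $\{j,k\}$ has
$$-\Delta=\frac{\eta_0}{2N}\ge\frac18\Big(1-\frac1\kappa\Big)\frac WN.\qquad∎$$

## References

L. Ausubel and P. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 2002.

J. Brennan, V. Mirrokni, and J. Pouget-Abadie. Cluster randomized designs for one-sided bipartite experiments. *NeurIPS*, 2022.

R. Cavallo and C. Wilkens. GSP with general independent click-through-rates. *WINE*, 2014. arXiv:1410.3048.

S. Chawla, H. Fu, and A. Karlin. Approximate revenue maximization in interdependent value settings. *EC*, 2014. arXiv:1408.4424.

V. Conitzer, C. Kroer, E. Sodomka, and N. Stier-Moses. Multiplicative pacing equilibria in auction markets. *Operations Research*, 2022.

S. Dobzinski, R. Lavi, and N. Nisan. Multi-unit auctions with budget limits. *Games and Economic Behavior*, 2012.

S. Dobzinski and R. Paes Leme. Efficiency guarantees in auctions with budgets. *ICALP*, 2014. arXiv:1304.7048.

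D. Eckles, B. Karrer, and J. Ugander. Design and analysis of experiments in networks: Reducing bias from interference. *Journal of Causal Inference*, 2017.

E. Even-Dar, J. Feldman, Y. Mansour, and S. Muthukrishnan. Position auctions with bidder-specific minimum prices. *WINE*, 2008.

S. Fujishige, K. Makino, T. Takabatake, and K. Kashiwabara. Polybasic polyhedra: Structure of polyhedra with edge vectors of support size at most 2. *Discrete Mathematics*, 2004.

R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

J. Pouget-Abadie, D. Parkes, V. Mirrokni, and E. Airoldi. Optimizing cluster-based randomized experiments under a monotonicity assumption. arXiv:1803.02876, 2018.

L. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 1962.

D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

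J. Ugander, B. Karrer, L. Backstrom, and J. Kleinberg. Graph cluster randomization: Network exposure to multiple universes. *KDD*, 2013.

D. Viviano, L. Lei, G. Imbens, B. Karrer, O. Schrijvers, and L. Shi. Causal clustering: Design of cluster experiments under network interference. arXiv:2310.14983, 2023.
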